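# Optimal Ad Hoc Teamwork from Best Responses Alone

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper asks whether an agent that never observes a payoff can learn to play an unknown cooperative task optimally, using only best responses. Best responses need not identify the payoffs, and following them may end in a poor equilibrium. We prove that they nevertheless reveal a global optimum in polynomial time. In any fully cooperative game with $M$ joint actions, an $\varepsilon$-optimal joint action can be computed with $\mathrm{poly}(M,\log(1/\varepsilon))$ best-response queries and time. The proof shows that every joint action is connected to the optimum by a short, randomly timed sequence of approximate best responses. As a consequence, an ad hoc agent whose teammate remembers $N$ steps loses only $O(1/N)$ per step in the long run, for fixed action sets, and this rate is optimal. No library of tasks is needed. The guarantee holds for every symmetric task, and for every task in which the agent can also obtain best responses for its own role. A second, model-free approach competes with any list of plans, using a number of queries nearly linear in the length of the list.

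**Keywords** ad hoc teamwork · best-response queries · potential games

## 1 Introduction

Autonomous agents are increasingly added to teams that are already at work and that were designed without them in mind. Building agents that cope with this situation is the *ad hoc teamwork problem* [16]. Melo and Sardinha [11] pointed out that the newcomer may not even know what the team is trying to achieve. In their model, the task is an unknown fully cooperative matrix game, the teammate best responds to the last $N$ actions of the newcomer, and no payoff is ever observed.

Consider their e-commerce scenario, in which two agents divide the assembly of a computer package. Either division of labor is an equilibrium, but one is more profitable. An agent can settle on the worse one, predict its teammate perfectly from then on, and see no sign of its mistake. Melo and Sardinha observe this failure in their online learning agent. Their alternative plans over a known finite library of tasks, with a state space exponential in $N$. They conclude by raising the problem of learning with payoff as the criterion, when observations bear on payoff only indirectly.

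This paper addresses that problem without a library, and makes four contributions.

First, we give a model-free procedure that uses best responses alone to do nearly as well as the best plan in any given list (Theorem 1).

Second, we prove that global optimality always has a short certificate made of best responses (Theorem 2).

Third, we use these certificates to obtain our main result: the optimum of any fully cooperative game can be found from best responses in polynomial time (Theorem 3). In the ad hoc setting, this gives a long-run loss of order $1/N$.

Finally, we show that the rate $1/N$ cannot be improved, and that some information about the agent's own role is indispensable (Theorem 4).

## 2 Learning a Task from Best Responses

This section introduces a running example and places our results in the literature.

### 2.1 Equilibria and Optima

> **Example 1** Restrict the scenario of [11] to supplier B. Each agent buys either an LCD panel or a motherboard (MB), and the two possible tasks are as follows.
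>
> | Task 1 | LCD | MB |
> |---|---|---|
> | **LCD** | −19 | 6 |
> | **MB** | 4 | −19 |
>
> | Task 2 | LCD | MB |
> |---|---|---|
> | **LCD** | −19 | 4 |
> | **MB** | 6 | −19 |
>
> The tasks have different optima but the same best responses to every pure action. A teammate with $N=1$ therefore cannot reveal which optimum is the right one. ◇

A best response compares the actions of one agent while the behavior of the others is held fixed. This is exactly what is needed to verify an equilibrium. Verifying an optimum requires comparing joint actions that differ in several components, and every path of unilateral changes between them may pass through very low payoffs. Best responses do not report the sizes of the losses and gains along such a path.

Our approaches make the *timing* of the changes uncertain. Each agent then responds to a mixture of what the others did before and what they will do next. We show that a suitable timing makes every change nearly a best response.

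### 2.2 Related Work

Stone et al [17] study how to lead a bounded-memory teammate when the payoffs are known. We adopt the unknown-task model of Melo and Sardinha [11], but use none of their theorems. Kleine Büning et al [10] learn a hidden common reward from a partner in a Markov decision process, efficiently when the learner has enough influence on the transitions. Our guarantees do not require the payoffs to be identifiable, and in general they are not [1, 13].

One line of work on best-response queries maps out the best-response regions [2, 6, 15]. These methods are polynomial only when one player has a bounded number of actions. For optimal commitment in general-sum games, exponentially many queries are necessary [15].

The closest algorithmic work is that of Alanqary et al [1], whose cutting-plane method learns recommendations that agents have little incentive to disobey. Section 3.4 also alternates between guessing a game and cutting, with a width test like that of Cohen et al [4]. However, the benchmark in [1] is correlated equilibrium, which includes the inferior convention in Example 1. To our knowledge, no polynomial query bound was known for reaching the optimum.

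The closest structural work is that of Hofbauer and Sorger [8, 9], who show that perfect foresight dynamics select the unique maximizer of a potential. Those dynamics are defined through best responses. Their results thus already imply, qualitatively, that the entire best-response correspondence determines a unique maximizer. They give no bound on the number or precision of the responses needed.

We borrow three further ideas. Optimizing an expected potential over signal-dependent strategies is a method of Ui [18] and, with additive noise, of Frankel et al [5]. The shift argument in Appendix A.1 follows the analysis of spatially coupled codes by Yedla et al [19]. Our certificates resemble the sequential obedience condition of Morris et al [12] for binary-action supermodular games.

## 3 Finding the Optimum without Payoffs

This section fixes the notation, states the problem and presents the two approaches.

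### 3.1 Notation and Nomenclature

A *task* has $K\ge2$ agents, action sets $\mathcal A_k$ of sizes $m_k\ge2$, and a common payoff $U:\mathcal A\to[0,1]$, where $\mathcal A=\prod_k\mathcal A_k$. We write $M=|\mathcal A|$ and $U^*=\max_aU(a)$.

A *belief* of agent $k$ is a distribution $y$ on $\mathcal A_{-k}$, possibly correlated. It is an *$N$-belief* if its entries are multiples of $1/N$. For $V:\mathcal A\to\mathbb R$ and $j\in\mathcal A_k$, let
$$V_k(j,y)=\sum_{a_{-k}}y(a_{-k})V(j,a_{-k}).$$
Action $j$ is an *$\eta$-best response* to $y$ under $V$ if $V_k(j,y)\ge\max_iV_k(i,y)-\eta$.

A *query* $(k,y)$ returns a best response to $y$ under $U$, and nothing else. Ties may be broken arbitrarily. We also consider *$\delta$-accurate* answers: random actions whose expected payoff against $y$, given the past, is within $\delta$ of the best.

The letter $C$ denotes absolute constants, and $C_{\mathcal A}$ denotes constants that depend only on the action sets.

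### 3.2 Problem Formulation

Our query results hold for any $K$. In the repeated game we follow [11] and group the teammates into one meta-agent $-\alpha$, which plays with the ad hoc agent $\alpha$. The two act simultaneously and observe each other's actions. Agent $\alpha$ knows the action sets and $N$, but not $U$. Its *regret* is
$$R_n=nU^*-\mathbb E\sum_{t=1}^nU(A(t)),$$
where $A(t)$ is the joint action at step $t$.

**Assumption 1 (Bounded rationality [11])** *The teammate best responds to the empirical distribution of the last $N$ actions of $\alpha$, or of all of them if there are fewer.*

Agent $\alpha$ can therefore ask any $N$-belief query of $-\alpha$ in $N+1$ steps, by playing the corresponding actions and watching the reply. These replies cannot reveal a payoff term that depends only on the action of $\alpha$, so a second assumption is needed.

**Assumption 2 (Access to both roles)** *Agent $\alpha$ can obtain a best response for its own role to any $N$-belief, in at most $N+1$ steps.*

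This holds in each of the following situations.

- The task is symmetric, that is, $U(i,j)=U(j,i)$. Assumption 2 then follows from Assumption 1, and the interaction is exactly that of [11].
- The task is arbitrary and the two sides can exchange roles, as in cross-training [14].
- The task is arbitrary and $\alpha$ knows how to best respond, without knowing what outcomes are worth.

Suppose that a procedure asks at most $Q$ queries on $N$-beliefs and returns $\hat a$ with $\mathbb E\,U(\hat a)\ge U^*-\varepsilon$. Agent $\alpha$ can run it and then play $\hat a_\alpha$ forever. After $N$ more steps, every payoff is at least $U(\hat a)$. Hence
$$R_n\le(Q+1)(N+1)+n\varepsilon.\tag{1}$$

### 3.3 Model-Free Approach

Our first approach *merges* two joint actions $p$ and $q$ into a third that is nearly as good as both, without determining which of them is better.

Given $\theta\in(0,1/3]$, set
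$$w=\Big\lceil\frac{K^2}{\theta^2}\Big\rceil,\quad\gamma=\frac\theta w,\quad T=\Big\lceil\frac K\gamma\ln\frac1\theta\Big\rceil,\quad\delta=\frac{\theta}{2T},\quad H=\Big\lceil\frac1\gamma\ln\frac1\delta\Big\rceil.$$
Consider an imaginary clock $S$ with $\mathbb P[S=s]=\gamma(1-\gamma)^s$ for $s=0,1,\dots$. Agent $k$ sees the signal $t_k=S-\xi_k$, where the $\xi_k$ are independent and uniform on $\{0,\dots,w-1\}$. It acts according to a *schedule* $\sigma_k:\mathbb Z\to\mathcal A_k$.

**Algorithm 1** Merging $p$ and $q$.

1. For every $k$, set $\sigma_k(t)=p_k$ for $t\le0$ and $\sigma_k(t)=q_k$ for $t\ge1$.
2. Repeat $T$ times. Choose $k$ uniformly at random. For $t=1,\dots,H$, query agent $k$ with the law of $(\sigma_l(t_l))_{l\ne k}$ given $t_k=t$, and set $\sigma_k(t)$ to the answer.
3. Draw fresh signals and return $(\sigma_1(t_1),\dots,\sigma_K(t_K))$.

For a list of $L\ge2$ joint actions and a target $\varepsilon\in(0,1)$, we merge along a balanced binary tree with $\theta=\varepsilon/(3\lceil\log_2L\rceil)$.

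**Theorem 1** *If all answers are $\delta$-accurate, the output $\hat a$ satisfies $\mathbb E\,U(\hat a)\ge U(p)-\varepsilon$ for every $p$ in the list. The number of queries is $\tilde O(LK^5/\varepsilon^6)$, and $1/\delta=\tilde O(K^3/\varepsilon^4)$. Here $\tilde O$ hides powers of $\log(KL/\varepsilon)$.*

*Proof* See Appendix A.1. □

The query bound does not depend on the action sets. The list may, for instance, contain the optimal plans of a task library, and the true task need not belong to that library. With two sides, pairing each action of $\alpha$ with the teammate's reply gives a list of length $m_\alpha$ that contains an optimum.

**Corollary 1** *(i) Under Assumptions 1 and 2, there is an agent with $R_n=\tilde O(m_\alpha N^{7/4}+nN^{-1/8})$, where $\tilde O$ hides powers of $\log(MN)$.*

*(ii) Suppose instead that the task is symmetric and that the teammate is any learner with the following property: after any history, its expected regret against each fixed action over the next $\ell$ steps is at most a known $\rho(\ell)=o(\ell)$. Then an agent that knows the horizon can achieve $R_n=o(n)$.*

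*Proof* See Appendix A.1. □

In (i), the teammates' joint action set enters only through $\log M$. The bound is thus polynomial in the number of teammates.

### 3.4 Model-Based Approach

Our second approach attains the best possible dependence on $N$. It guesses a payoff function and tests a certificate that the guessed optimum is correct.

A *switch* $(k,i,j,y)$ is a change by agent $k$ from action $i$ to action $j$ under belief $y$. A *chain from $b$ to $a$* is a finite family of switches with weights $\lambda_s>0$ such that
$$V(a)-V(b)=\sum_s\lambda_s\big[V_{k_s}(j_s,y_s)-V_{k_s}(i_s,y_s)\big]\quad\text{for every }V:\mathcal A\to\mathbb R.\tag{2}$$
Its *length* is $\sum_s\lambda_s$. It is *$\eta$-valid for $W$* if each $j_s$ is an $\eta$-best response to $y_s$ under $W$.

> **Example 1 (cont.)** Let the row agent switch from MB to LCD and the column agent from LCD to MB, each with weight 1 and a uniform belief. This describes two changes made in random order. In (2), the terms for the miscoordinated outcomes cancel, so this is a chain from (MB, LCD) to (LCD, MB). In Task 1, both switches are best responses. Observing these two responses proves that (LCD, MB) is at least as good as (MB, LCD), whatever the payoffs are. ◇

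Short chains exist in every task.

**Theorem 2** *Let $W:\mathcal A\to[0,1]$, let $a$ maximize $W$, and let $\eta\in(0,1/2]$. For every $b\in\mathcal A$ there is a chain from $b$ to $a$ that is $\eta$-valid for $W$ and has length at most*
$$\min\{CM^4\log^4(M/\eta),\;C_{\mathcal A}\}.$$

*Proof* See Appendix A.2. □

A shortest valid chain can be found by linear programming. Switches with the same $(k,i,j)$ can be combined into one nonnegative vector $z_{kij}=\sum\lambda_sy_s$, which preserves validity. Condition (2) is then a system of $M$ linear equations, the length is $\sum\|z_{kij}\|_1$, and validity reads
$$W_k(j,z_{kij})\ge W_k(j',z_{kij})-\eta\|z_{kij}\|_1\quad\text{for all }j'.\tag{3}$$

Let $N\ge2M$ and $\eta=M/N$. The algorithm runs the shallow-cut ellipsoid method, recalled in Appendix A.3, in the space of payoff functions.

**Algorithm 2** One round, given an ellipsoid $Z$ with center $W$.

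1. If $W\notin[0,1]^{\mathcal A}$, cut along a violated coordinate bound and end the round.
2. Choose a maximizer $a$ of $W$. For each $b$, compute a shortest chain from $b$ to $a$ that is $\eta$-valid for $W$.
3. For each switch $(k,i,j,y)$ in these chains:
   - Round $y$ to an $N$-belief $\hat y$ with $\|y-\hat y\|_1\le\eta$, and query $(k,\hat y)$. Let $j'$ be the answer.
   - Set $\psi(V)=V_k(j,\hat y)-V_k(j',\hat y)$. If $\max_{V\in Z}\psi(V-W)>5(M+1)\eta$, cut along $\psi$ and end the round.
4. If no cut was made, stop and return $a$.

**Theorem 3** *For every task and every $N\ge2M$, Algorithm 2 uses $\mathrm{poly}(M,\log N)$ time and queries, all on $N$-beliefs. It returns $a$ with*
$$U^*-U(a)\le\varepsilon_N:=\frac{\min\{CM^6\log^4N,\;C_{\mathcal A}\}}{N}.$$
*In particular, an $\varepsilon$-optimal joint action can be found deterministically with $\mathrm{poly}(M,\log(1/\varepsilon))$ time and best-response queries.*

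*Proof* See Appendix A.3. □

Combining this with (1) gives the guarantee for ad hoc teamwork.

**Corollary 2** *Under Assumptions 1 and 2, for $N\ge2M$, there is a deterministic polynomial-time agent with*
$$R_n\le N\,\mathrm{poly}(M,\log N)+n\varepsilon_N .$$
*If every suboptimal joint action loses more than $\varepsilon_N$, the second term can be dropped.*

We add three observations. First, if the payoffs are rationals with denominators at most $2^\beta$, distinct payoffs differ by at least $4^{-\beta}$. Given $\beta$, Theorem 3 then finds an *exact* optimum in $\mathrm{poly}(M,\beta)$ time.

Second, a weighted potential game has the same best responses as the cooperative game defined by its potential. The theorem therefore also maximizes potentials, scaled to $[0,1]$.

Third, the algorithm may stop while the ellipsoid is still large. It learns what the team should do even when the payoffs cannot be identified.

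## 4 Limits of Learning from Best Responses

We now show that three features of the results above cannot be removed. The bounds apply to randomized agents.

**Theorem 4**

*(i) For all $N\ge1$ and $m\ge3$, there are two symmetric $m\times m$ tasks with the following property. For every $n$, any agent that sees only best responses, in either role, to empirical distributions of at most $N$ actions has $R_n\ge n/(6N)$ in one of them.*

*(ii) Guaranteeing expected loss at most $1/4$ in all symmetric tasks with $m+1$ actions per agent requires at least $m/2-1$ queries.*

*(iii) Under Assumption 1 alone, for every agent and every $n$, some task has $R_n\ge n(1-1/m_\alpha)$.*

*Proof* See Appendix A.4. □

By part (i) and Corollary 2, the optimal worst-case long-run loss in symmetric tasks is $\Theta(1/N)$ for each fixed $m\ge3$. The lower bound needs only a known library of two tasks, while the upper bound needs no library. Part (ii) shows that the dependence on $L$ in Theorem 1 is optimal up to logarithms.

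## 5 Conclusions

Best responses are enough to find the global optimum of a cooperative task in polynomial time. For an ad hoc agent with access to both roles, the long-run price of never seeing a payoff is of order $1/N$.

Several questions remain. The exponents in our bounds are large, and we make no claim of practical efficiency. We do not know whether the rate $1/N$ can be combined with the logarithmic dependence on $M$ in Corollary 1. For $K\ge3$ our queries use correlated beliefs, and we do not know whether product beliefs suffice. Finally, our repeated-game results treat the teammates as one meta-agent. Teammates that adapt separately would be harder to probe.

## A Proofs

### A.1 Proof of Theorem 1 and Corollary 1

We show that one merge has expected payoff at least $\max\{U(p),U(q)\}-3\theta$.

Let $\Phi(\sigma)=\mathbb E\,U(\sigma_1(t_1),\dots,\sigma_K(t_K))$, and let $\phi_r$ be the expectation of $\Phi$ after $r$ repetitions of step 2. All agents initially follow $q$ when $S\ge w$, so $\phi_0\ge U(q)-\gamma w=U(q)-\theta$.

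An update of agent $k$ is $\delta$-accurate at each signal in $\{1,\dots,H\}$, and $\mathbb P[t_k>H]\le\delta$. The expected value of $\Phi$ after the update is therefore at least
$$\Phi(\sigma_k',\sigma_{-k})-2\delta\quad\text{for every }\sigma_k'\text{ equal to }p_k\text{ on }t\le0.\tag{4}$$
Taking $\sigma'_k=\sigma_k$ gives $\phi_T\ge\phi_0-2\delta T\ge U(q)-2\theta$.

To compare with $p$, define the delayed schedules $\sigma_k^-(t)=\sigma_k(t-1)$. Since $S$ is memoryless,
$$\Phi(\sigma^-)=\gamma U(p)+(1-\gamma)\Phi(\sigma).$$
Given $S=s$, the actions are independent. Delaying agent $k$ moves probability $1/w$ from $\sigma_k(s)$ to $\sigma_k(s-w)$.

Now delay the agents one after another. By multilinearity, the $k$th increment differs from the effect of delaying agent $k$ alone by $k-1$ terms. Each term is $w^{-2}$ times an average of second differences of $U$, so its absolute value is at most $2/w^2$. Hence
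$$\sum_k\big[\Phi(\sigma_k^-,\sigma_{-k})-\Phi(\sigma)\big]\ge\gamma\big(U(p)-\Phi(\sigma)\big)-K^2/w^2.$$
Applying (4) with $\sigma'_k=\sigma_k^-$ and averaging over $k$,
$$U(p)-\phi_{r+1}\le(1-\gamma/K)\big(U(p)-\phi_r\big)+K/w^2+2\delta.$$
It follows that
$$U(p)-\phi_T\le e^{-\gamma T/K}+\frac{K^2}{\gamma w^2}+\frac{2\delta K}\gamma\le3\theta.$$

The path from any leaf of the tree to its root has at most $\lceil\log_2L\rceil$ merges, so the total expected loss is at most $\varepsilon$. There are $(L-1)TH$ queries. Substituting the parameters proves Theorem 1. □

For Corollary 1(i), replace each queried belief $y$ by the empirical distribution $\hat y$ of $N$ independent samples. Hoeffding's lemma gives
$$\mathbb E\max_j\big[U_k(j,\hat y)-U_k(j,y)\big]\le\sqrt{\ln M/(2N)}.$$
Also, $\mathbb E\max_jU_k(j,\hat y)\ge\max_jU_k(j,y)$. A best response to $\hat y$ is therefore $\sqrt{\ln M/(2N)}$-accurate for $y$.

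This meets the requirement of Theorem 1 when $\varepsilon$ is $N^{-1/8}$ times a sufficiently large power of $\log(MN)$. If this $\varepsilon$ is at least 1, the claim is trivial. Otherwise, apply (1) with $Q=\tilde O(m_\alpha N^{3/4})$.

For (ii), answer a query $y$ by playing independent samples from $y$ for $\ell$ steps and taking the teammate's action at a uniformly random one of them. Since moves are simultaneous, this answer is $\rho(\ell)/\ell$-accurate. Given $\varepsilon$, choose $\ell$ with $\rho(\ell)/\ell\le\delta$.

The best entry in the list of $m_\alpha$ replies then has expected payoff at least $U^*-\delta$. Playing $\hat a_\alpha$ after the $Q$ queries gives
$$R_n\le Q\ell+n(\varepsilon+\delta)+\rho(n-Q\ell).$$
Since $\delta\le\varepsilon$, it suffices to let $\varepsilon$ tend to zero slowly enough with $n$. □

### A.2 Proof of Theorem 2

After some preliminaries, the proof has four steps.

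- We choose a least costly way to move from $b$ to $a$ with noisy clocks. The noise density is polynomial, which bounds the number of switches.
- We show that in some time interval the agents play $a$ with overwhelming probability.
- We stop the schedules in that interval and read off a chain.
- We remove the logarithm for fixed action sets.

#### A.2.1 Preliminary results and notation

For a positive integer $J$, set
$$\kappa=2^{-J},\quad B=2^{K+6}MJ,\quad r=\frac1{6B},\quad\zeta=\frac\kappa{6K},\quad\nu=\Big\lceil\frac4{r^2}\ln\frac1\zeta\Big\rceil.$$
Since $2^K\le M$, the integer $\nu$ is bounded by a polynomial in $M$ and $J$. We can thus take $J=O(\log(M/\eta))$ such that
$$\nu\kappa\le\eta^2/32.\tag{5}$$
Then $\nu=O(4^KM^2\log^3(M/\eta))$. As $m_k\le M/2^{K-1}$ and $K\le\log_2M$,
$$\sum_k(\nu m_k^2+1)=O\big(M^4\log^4(M/\eta)\big).\tag{6}$$

Let $g$ be the probability density proportional to $(1-z^2/4)^\nu$ on $[-2,2]$ and zero elsewhere. In this subsection, all variables $\xi$ and $\xi'$, with or without indices, are independent with density $g$.

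**Lemma 1** *We have $g\le\nu$ and $\mathbb P[|\xi|>r]\le\zeta$. The density of $\min\{u+\xi,v+\xi'\}$ at $t$ is at most $2g(t-\min\{u,v\})$. The same holds with $\max$ in place of both minima.*

*Proof* The normalizing integral is at least $\int_{-2}^2(1-|z|/2)^\nu dz=4/(\nu+1)$, which gives $g\le\nu$. For $z\ge0$ we have $g(r+z)\le(1-r^2/4)^\nu g(z)$. Integrating gives $\mathbb P[|\xi|>r]\le e^{-\nu r^2/4}\le\zeta$.

Let $u\le v$ and $G(z)=\mathbb P[\xi>z]$. The minimum has density
$$g(t-u)G(t-v)+g(t-v)G(t-u).$$
Log-concavity gives $g(t-v)g(t-u+s)\le g(t-u)g(t-v+s)$ for $s\ge0$. Integrating over $s$ shows that the second term is at most the first, which is at most $g(t-u)$. The claim for the maximum follows because $g$ is even. □

Define the *deficit*
$$D(c)=W(a)-W(c)+\tfrac\eta2\mathbf 1[c\ne a]\in[0,2].$$
A *schedule* is now a right-continuous step function $\sigma_k:\mathbb R\to\mathcal A_k$ with finitely many jumps. It is *admissible* if it equals $b_k$ on $(-\infty,0)$ and $a_k$ on $[1,\infty)$. We write $\sigma(u+\xi)$ for the joint action $(\sigma_k(u+\xi_k))_k$, and set
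$$e_\sigma(u)=\mathbb E\,D(\sigma(u+\xi)),\qquad\mathcal E(\sigma)=\int_{-1}^2e_\sigma(u)\,du.$$

#### A.2.2 Optimal schedules

Let $x_{-k}(u)$ be the law of $\sigma_{-k}(u+\xi)$, and define
$$f_{k,j}(t)=\int_{-1}^2g(t-u)\,D_k(j,x_{-k}(u))\,du.$$

**Proposition 1** *Some admissible profile $\sigma$ minimizes $\mathcal E$ and has at most $\nu m_k^2$ jumps for each agent $k$. For every $t\in[0,1)$, the action $\sigma_k(t)$ minimizes $f_{k,j}(t)$ over $j$.*

*Proof* With $\sigma_{-k}$ fixed, $\mathcal E$ equals a constant plus $\int_0^1f_{k,\sigma_k(t)}(t)\,dt$. For $t\in[0,1]$ and $u\in[-1,2]$ we have $|t-u|\le2$. Each $f_{k,j}$ is therefore a polynomial of degree at most $2\nu$ on $[0,1]$.

The least minimizing index can change only at a root of a nonzero difference of two such polynomials. Thus agent $k$ has an optimal schedule with at most $\nu m_k(m_k-1)+2\le\nu m_k^2$ jumps.

Replacing the schedules in turn, any admissible profile can be made to obey these bounds without increasing $\mathcal E$. Profiles that obey them are described by finitely many action sequences and by ordered jump times in $[0,1]$. Since $\mathcal E$ is continuous in these times, a minimizer exists.

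If the last claim failed at some $t$, changing $\sigma_k$ on a short interval starting at $t$ would decrease $\mathcal E$. □

#### A.2.3 An interval with negligible deficit

Fix this $\sigma$. Divide $[0,1]$ into consecutive intervals $I_1,\dots,I_B$ of length $6r$, and let $E_i=\int_{I_i}e_\sigma\le1$.

**Proposition 2** *Some $i$ has $E_i\le\kappa$.*

*Proof* We label each interval by a joint action at which the schedules can be cheaply frozen. Two intervals with the same label will give a shortcut.

*Labels.* Choose $v$ in the middle third of $I_i$ with $2r\,e_\sigma(v)\le E_i$. Let $\tau_k=v+\xi_k'$, and define the frozen schedules
$$\sigma_k^{L,i}(t)=\sigma_k(\min\{t,\tau_k\}),\qquad\sigma_k^{R,i}(t)=\sigma_k(\max\{t,\tau_k\}).$$
Since $D\ge0$, applying Lemma 1 in each coordinate gives
$$\mathbb E_\tau\big[e_{\sigma^{L,i}}(u)+e_{\sigma^{R,i}}(u)\big]\le2^K\big[e_\sigma(\min\{u,v\})+e_\sigma(\max\{u,v\})\big]=2^K\big[e_\sigma(u)+e_\sigma(v)\big].$$
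The integral of the right side over $I_i$ is at most $2^{K+2}E_i$. With probability at least $1-K\zeta\ge1/2$, all $|\xi'_k|\le r$. We can therefore fix $\tau$ so that each $\tau_k$ lies in $I_i$, at distance at least $r$ from both ends, and
$$\int_{I_i}\big(e_{\sigma^{L,i}}+e_{\sigma^{R,i}}\big)\le2^{K+3}E_i.\tag{7}$$
The *label* of $I_i$ is $(\sigma_k(\tau_k))_k$.

*Shortcuts.* Suppose that $i<i'$ have the same label $c$. Let $t_0$ be the right end of $I_i$, and let $d=6r(i'-i-1)$. Define
$$\sigma_k'(t)=\begin{cases}\sigma_k^{L,i}(t)&t<t_0,\\ \sigma_k^{R,i'}(t+d)&t\ge t_0.\end{cases}$$
This profile is admissible, and both expressions equal $c_k$ on $[t_0-r,t_0+r]$. Whenever all $|\xi_k|\le r$, the joint action $\sigma'(u+\xi)$ equals

- $\sigma(u+\xi)$, if $u$ is to the left of $I_i$;
- $\sigma^{L,i}(u+\xi)$, if $u\in I_i$;
- $\sigma^{R,i'}(u+d+\xi)$, if $u\in I_{i+1}$;
- $\sigma(u+d+\xi)$, if $u$ is to the right of $I_{i+1}$. When $u+d>2$ this is $a$, which has zero deficit.

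The remaining noise values contribute at most $3\cdot2\cdot K\zeta=\kappa$ to $\mathcal E(\sigma')$. Since $\mathcal E(\sigma')\ge\mathcal E(\sigma)$, inequality (7) yields
$$\sum_{l=i}^{i'}E_l\le2^{K+3}(E_i+E_{i'})+\kappa.\tag{8}$$

*Counting.* Suppose that every $E_i$ exceeds $\kappa$. Each then lies in a range $(h,2h]$ with $h\in\{2^{-1},\dots,2^{-J}\}$. At least $B/(MJ)=2^{K+6}$ intervals share both a label and a range. Applying (8) to the first and last of them gives $2^{K+6}h\le2^{K+5}h+h$, a contradiction. □

#### A.2.4 Construction of the chain

Let $I$ be an interval given by Proposition 2, and let $v$ be its midpoint. Let $\tilde\sigma$ agree with $\sigma$ before $v$ and equal $a$ from $v$ on. Write $\tilde x_k(u)$ for the law of $\tilde\sigma_k(u+\xi_k)$, and $\tilde x_{-k}(u)$ for the product of the other laws.

Suppose that agent $k$ jumps from $i$ to $j$ at time $t$ in $\tilde\sigma$, so that $t\in[0,v]$. We include the switch $(k,i,j,y)$ with weight 1, where
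$$y=\int_{\mathbb R}g(t-u)\,\tilde x_{-k}(u)\,du.$$
By Proposition 1 and (6), the total weight is $O(M^4\log^4(M/\eta))$.

*The switches form a chain.* The derivative of $\tilde x_k(u)$ is the sum, over the jumps of agent $k$, of $g(t-u)(\mathbf 1_j-\mathbf 1_i)$. For any $V$, the product rule gives
$$\frac d{du}\mathbb E\,V(\tilde\sigma(u+\xi))=\sum_sg(t_s-u)\big[V_{k_s}(j_s,\tilde x_{-k_s}(u))-V_{k_s}(i_s,\tilde x_{-k_s}(u))\big].$$
The expectation equals $V(b)$ for $u<-2$ and $V(a)$ for $u>3$. Integrating over $\mathbb R$ gives (2).

*The chain is valid.* Fix a jump of agent $k$ at time $t$. Draw $u$ with density $g(t-u)$, so that $\tilde\sigma_{-k}(u+\xi)$ has law $y$. Call the draw *bad* if one of the following occurs:

- $|u-t|>r$, or $|\xi_l|>r$ for some $l\ne k$;
- $u\in I$ and $\sigma_{-k}(u+\xi)\ne a_{-k}$.

We have $g\le\nu$, $\int_Ie_\sigma\le\kappa$, and $D\ge\eta/2$ away from $a$. By (5), a bad draw has probability at most
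$$K\zeta+2\nu\kappa/\eta\le\eta/8.$$

On every other draw, $u\in[-r,v+r]\subset[-1,2]$. If $u<v-r$, all the signals $u+\xi_l$ precede $v$, so $\tilde\sigma_{-k}$ and $\sigma_{-k}$ prescribe the same actions. If $u\ge v-r$, then $u\in I$, and both prescribe $a_{-k}$. Since $D\in[0,2]$,
$$|D_k(j',y)-f_{k,j'}(t)|\le\eta/4\quad\text{for all }j'.$$

If $t<v$, Proposition 1 shows that the new action minimizes $D_k(\cdot,y)$ to within $\eta/2$. As $D-(W(a)-W)$ takes values in $[0,\eta/2]$, it is an $\eta$-best response under $W$.

If $t=v$, every draw that is not bad has $u\ge v-r$, so $y(a_{-k})\ge1-\eta/8$. The new action is $a_k$, which is a best response to $a_{-k}$ and hence an $\eta$-best response to $y$. This proves the first bound.

#### A.2.5 Refined bound for fixed action sets

Let $\Lambda(\eta)$ be the supremum, over $W$, its maximizers $a$ and all $b$, of the length of a shortest $\eta$-valid chain. By (2) and (3), it is defined by a first-order formula over the reals. It is therefore semialgebraic, by the Tarski–Seidenberg theorem.

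A semialgebraic function of one variable is, as $\eta\downarrow0$, either eventually zero or asymptotic to $c\eta^q$ with $c\neq0$ and $q$ rational [3]. We have shown that $\Lambda(\eta)=O(\log^4(1/\eta))$ for fixed action sets, which excludes $q<0$. Thus $\Lambda$ is bounded near zero. Being nonincreasing, it is bounded on $(0,1/2]$. □

### A.3 Proof of Theorem 3

We use the shallow-cut ellipsoid method in the following form [7, Section 3.3].

**Lemma 2** *Let $\mathcal U\subseteq[0,1]^M$ be closed and convex, and let $\mu\in(0,1)$. There is an algorithm that maintains a rational ellipsoid $Z\supseteq\mathcal U$, with center $W$, and updates it whenever it receives a nonzero rational linear functional $\psi$ such that*
$$\psi(V-W)\le\frac1{M+1}\max_{V'\in Z}\psi(V'-W)\quad\text{for all }V\in\mathcal U.$$
*After $\mathrm{poly}(M,\log(1/\mu))$ updates, the volume of $Z$ is below $\mu$. The running time and encoding lengths are polynomial in $M$, $\log(1/\mu)$ and the encoding lengths of the functionals.*

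Take $\mathcal U=\{V\in[0,1]^{\mathcal A}:\|V-U\|_\infty\le\eta\}$, which has volume at least $\eta^M$. The cuts in step 1 clearly meet the condition of Lemma 2.

In step 3, $j'$ is a best response to $\hat y$, so $\psi(U)\le0$ and $\psi\le2\eta$ on $\mathcal U$. Validity and rounding give $\psi(W)\ge-3\eta$. Hence $\psi(V-W)\le5\eta$ on $\mathcal U$, and every cut made in step 3 also meets the condition.

With $\mu=\eta^M$, the algorithm must therefore stop within $\mathrm{poly}(M,\log N)$ rounds. Each round solves $M$ linear programs of polynomial size and asks at most $M\sum_km_k^2$ queries. The coefficients of each $\psi$ are multiples of $1/N$ in $[-1,1]$, so the total time is polynomial.

Consider the last round. The ellipsoid contains $U$ and is symmetric about $W$. Every switch therefore satisfies
$$\psi(U)\ge\psi(W)-5(M+1)\eta\ge-(5M+8)\eta.$$
Thus $j$ is a $(5M+8)\eta$-best response to $\hat y$ under $U$. Undoing the rounding, and using $M\ge4$,
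$$U_k(j,y)-U_k(i,y)\ge-(5M+10)\eta\ge-8M\eta.$$

Apply (2) with $V=U$ to the chain that starts at a true optimum. The loss $U^*-U(a)$ is at most $8M\eta=8M^2/N$ times the length of that chain. Since $M/\eta=N$, Theorem 2 gives the stated bound. □

### A.4 Proof of Theorem 4

(i) Let $\Delta=1/(3N)$. In both tasks, the payoff is $1-2\Delta$ whenever some agent plays an action in $\{3,\dots,m\}$, and $U(1,2)=U(2,1)=0$. The pair $(U(1,1),U(2,2))$ is $(1,1-\Delta)$ in one task and $(1-\Delta,1)$ in the other.

Let $y$ be the empirical distribution of at most $N$ actions. If $y(2)>0$, action 1 earns at most $1-1/N<1-2\Delta$. If $y(2)=0<y(1)$, it earns more than $1-2\Delta$. The same holds with 1 and 2 exchanged, and all actions tie if $y(1)=y(2)=0$.

The best-response sets are thus the same in both tasks. With a common tie-breaking rule, so is the law of play. Both optima equal 1, while the average of the two payoff functions never exceeds $1-\Delta/2$. The average of the two regrets is at least $n\Delta/2$.

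(ii) Use actions $0,\dots,m$, and draw $i^*$ uniformly from $\{1,\dots,m\}$. The payoff is $1/2$ if either agent plays 0, is 1 at $(i^*,i^*)$, and is 0 otherwise.

A query $y$ can be answered with 0 unless $y(i^*)>(1-y(0))/2$, which holds for at most one value of $i^*$. A deterministic algorithm with $Q$ queries therefore outputs $(i^*,i^*)$ with probability at most $(Q+1)/m$. By averaging, so does a randomized one. Every other output loses at least $1/2$, so expected loss at most $1/4$ requires $Q+1\ge m/2$.

(iii) Let $U(a)=\mathbf 1[a_\alpha=i^*]$, with $i^*$ uniform in $\mathcal A_\alpha$. A teammate that always plays the same action satisfies Assumption 1 and reveals nothing. The expected payoff per step is $1/m_\alpha$, while $U^*=1$. □
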